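\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=30mm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Can an intransitive planner respect all individuals' preferences under uncertainty?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Paretian aggregation by a planner who need not be transitive. The planner only has to rank sure outcomes completely and obey statewise dominance and the weak Pareto principle. Tastes are diverse, and there are finitely many states, at least three. If three or more individuals have complete, continuous, strictly monotone and solvable preferences, possibly intransitive, then all of them can be respected if and only if they follow regret theory with a common prior. If their preferences are transitive rather than solvable, the condition becomes Subjective Expected Utility with a common prior, already for two individuals, and the planner must rank sure outcomes as a utilitarian, up to ties. For variational Bewley individuals with unique most plausible priors that give no state probability $0$ or $1/2$, intransitivity can help, and we determine exactly how much. Everyone outside one like-minded group is overruled by the others whenever her stake is below an explicit threshold, and a single planner attains all these thresholds.
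\end{abstract}

\section{Introduction}

Few requirements in welfare economics are less disputed than that society should prefer what all of its members prefer. \citet{harsanyi} showed that, under risk, this requirement turns an expected utility planner into a utilitarian. When probabilities are subjective, it becomes an obstacle. A Subjective Expected Utility (SEU) planner can give weight to individuals with diverse tastes only if they share a prior \citep{hz,mongin95,mongin98}.

A natural response is to ask less of the planner. Independence was relaxed by \citet{gtv}, \citet{fleurbaey}, \citet{mp} and \citet{zuber}, and completeness by \citet{danan}. Mongin and Pivato, and Zuber, found that expected utility and the common prior come back as conclusions when they are dropped as assumptions. All of these papers keep transitivity, on which separability arguments such as that of \citet{gorman} depend.

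\citet{nakamura} went a step further. His individuals and planner have the variational Bewley preferences of \citet{faro}, which can be incomplete and intransitive, and he showed that the individuals who receive positive weight must share a most plausible prior. His planner, however, still has a prescribed functional form and still ranks sure outcomes by an affine utility. This leaves open how much of the obstacle is due to social rationality in the first place.

We address this question by keeping only two properties of Nakamura's planner, completeness over sure outcomes and statewise dominance, together with the weak Pareto principle. We assume no transitivity, even over sure outcomes, and no continuity, independence or representation. Since there are then no weights, we say that an individual is \emph{respected} if there is at least one pair of sure outcomes on which the unanimous strict preference of everyone else does not prevail. We work with diverse tastes and a finite set of at least three states, and prove three results.

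Theorem~\ref{thm:main} assumes transitivity of nobody. Individual preferences are complete, continuous, strictly monotone and solvable, the last meaning that any imbalance can be offset in any one state. If at least three individuals are respected, they must have the regret preferences of \citet{bell}, \citet{ls} and \citet{fishburn}, with one common prior, and the planner must add up their regrets when comparing sure outcomes. The only other cases are a dictator over sure outcomes and a pair of individuals whose preferences agree up to a change of scale. Thus neither probabilities nor additivity are assumed, and both are derived.

Theorem~\ref{thm:tran} replaces solvability by transitivity of the individuals. Then any two respected individuals are SEU maximizers with the same prior, and a planner who respects everyone ranks sure outcomes as a utilitarian, up to ties. On a full domain of utility vectors, these conclusions of Mongin--Pivato and Zuber therefore need neither transitivity nor continuity of the planner.

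Theorem~\ref{thm:vb} returns to variational Bewley individuals, each with a unique most plausible prior that gives no state probability $0$ or $1/2$. Here dropping transitivity does make a difference. Let $K_i$ be the supremum of the stakes at which individual $i$ accepts an even-money bet against some state. Outside one group sharing a most plausible prior, no individual $i$ can hold out against the others with a stake below $K_i$, however slight her disagreement. Conversely, one planner respects each such individual at every stake above $K_i$ while satisfying the unrestricted Pareto principle. In particular, if the perception functions are finite-valued, nobody has to be ignored.

Intransitive social preferences of a prescribed bilinear form were studied under risk by \citet{tw}, and convex intransitive ones in an Arrovian setting by \citet{bb}. \citet{cv} examine the conflict between unanimity and monotonicity for Bayesian individuals. The one consequence of our axioms that we use says that a unanimous improvement must be a social improvement in some state. This is close to a principle discussed by \citet{hare}. \citet{lederman} and \citet{tls} show that a weaker principle for objective lotteries is in tension with incompleteness. The algebraic step in our proof of Theorem~\ref{thm:main} adapts the classical idea that bisymmetry produces a group \citep{abh}.

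Section~2 describes the model. Section~3 states and proves the theorems. Section~4 shows what transitivity adds and why three states and three individuals are needed. Section~5 concludes.

\section{Setup}

The states are $S=\{1,\dots,m\}$ and the individuals are $N=\{1,\dots,n\}$, with $n\ge2$. Unless we say otherwise, $m\ge3$. The set $X$ of outcomes is arbitrary, $\mathcal F=X^S$ is the set of acts, and outcomes are identified with constant acts. We write $\Delta(S)$ for the set of priors, $e_i$ for a unit vector, $\one$ for a vector of ones, and $d\gg0$ if all coordinates of $d$ are positive.

Individual $i$ has a utility index $u_i:X\to\R$ and a relation $\succsim_i$ on $\R^S$, with asymmetric part $\succ_i$ and symmetric part $\sim_i$. For acts, $f\succsim_i g$ means $u_i\circ f\succsim_i u_i\circ g$. We maintain the following assumption.

\begin{assumption}[Preference Diversity]
The map $u=(u_1,\dots,u_n):X\to\R^N$ is onto.
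\end{assumption}

For affine indices on a Euclidean space, this is the assumption of the same name in \citet{nakamura}. We consider two classes of individuals. In the first, $u_i$ has only ordinal meaning.

\begin{definition}
The relation $\succsim_i$ is \textit{\textbf{regular}} if it is complete, has a closed graph, and is strictly monotone: if $a\succsim_i b$, $a'\ge a$, $b'\le b$ and $(a',b')\ne(a,b)$, then $a'\succ_i b'$. It is \textit{\textbf{solvable}} if, for all $a,b\in\R^S$ and $s\in S$, the coordinate $a_s$ can be reset so that $a\sim_i b$.
\end{definition}

A \emph{regret function} is a continuous $\phi:\R^2\to\R$ that is strictly increasing in its first argument and satisfies $\phi(a,b)=-\phi(b,a)$. We call $\succsim_i$ a \emph{regret preference with prior $p$} if $p$ has full support and, for some regret function $\phi_i$,
\[
a\succsim_i b\iff\sum_{s\in S}p(s)\phi_i(a_s,b_s)\ge0 .
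\]
It is an \emph{SEU preference with prior $p$} if we can take $\phi_i(a,b)=\psi_i(a)-\psi_i(b)$.\footnote{With at least three states, the prior of a regret preference is unique. To see this, compare two representations at $b=0$ by the Cauchy-equation argument in Step~2 of the proof of Theorem~\ref{thm:tran}.}

\begin{definition}
The relation $\succsim_i$ is a \textit{\textbf{variational Bewley preference}} if there is a convex, lower semicontinuous \emph{perception function} $c_i:\Delta(S)\to[0,+\infty]$ with minimum $0$ such that
\[
a\succsim_i b\iff I_i(a-b)\ge0,\qquad\text{where } I_i(v)=\min_{p\in\Delta(S)}\{p\cdot v+c_i(p)\}.
\]
The priors in $c_i^{-1}(0)$ are her \emph{most plausible} priors.
\end{definition}

Write $a\rhd_i b$ if $a-\varepsilon\one\succsim_i b$ for some $\varepsilon>0$, and use the same symbol for acts. For a regular preference, $\rhd_i$ is just $\succ_i$. For a variational Bewley preference, $a\rhd_i b$ means $I_i(a-b)>0$. In both cases $\rhd_i$ has an open graph and is preserved by raising $a$ or lowering $b$.

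\section{Results}

The planner has a binary relation $\succsim_0$ on $\mathcal F$. We call it \emph{admissible} if it satisfies the following three axioms.

\begin{description}
\item[Sure Completeness.] For all $x,y\in X$, $x\succsim_0y$ or $y\succsim_0x$.
\item[Statewise Dominance.] If $f(s)\succsim_0g(s)$ for all $s\in S$, then $f\succsim_0g$.
\item[Weak Pareto.] If $f\rhd_i g$ for all $i\in N$, then $f\succ_0g$.
\end{description}

Our necessity proofs use only Sure Completeness and the following consequence of the other two axioms:
\begin{equation}\label{eq:nc}
\text{no acts $f,g$ have $f\rhd_i g$ for all $i$ and $g(s)\succsim_0f(s)$ for all $s$.}
\end{equation}
The planners we construct also satisfy \emph{Standard Pareto}: if $f\succsim_i g$ for all $i$, then $f\succsim_0g$.

\begin{definition}
Individual $i$ is \textit{\textbf{respected}} if there are $x,y\in X$ such that
\begin{equation}\label{eq:resp}
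u_j(x)>u_j(y)\ \text{ for all }j\ne i,\qquad\text{and}\qquad y\succsim_0x .
\end{equation}
Otherwise she is \emph{ignored}. The set of respected individuals is $M$. The \emph{threshold} $\tau_i\in[0,+\infty]$ is the infimum of $u_i(y)-u_i(x)$ over the pairs satisfying \eqref{eq:resp}, with $\inf\emptyset=+\infty$.
\end{definition}

\begin{remark}\label{rem:source}
The planner of \citet{nakamura} is admissible. It is complete on $X$, obeys Statewise Dominance and Standard Pareto, and has a utility $\sum_i\alpha_iu_i+\beta$ with $0\ne\alpha\ge0$. Weak Pareto follows by applying Standard Pareto after lowering all utilities under $f$ slightly. For that planner, $i$ is respected exactly when $\alpha_i>0$.
\end{remark}

\subsection{Complete Individual Preferences}

Our main result does not assume that any relation is transitive.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and assume Preference Diversity. Suppose that every individual preference is regular and solvable and that $\succsim_0$ is admissible. Then $M\neq\emptyset$, and there are regret functions $(\phi_i)_{i\in M}$ with the following properties.
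\begin{enumerate}[(i)]
\item For all $x,y\in X$, if $\sum_{i\in M}\phi_i(u_i(x),u_i(y))>0$, then $x\succ_0y$.
\item If $|M|\ge2$, there is a set $A\subseteq\R^S$ such that, for every $i\in M$,
\[
a\succsim_i b\iff(\phi_i(a_s,b_s))_{s\in S}\in A .
\]
\item If $|M|\ge3$, then $A=\{v\mid p\cdot v\ge0\}$ for a full-support prior $p$.
\end{enumerate}
\end{theorem}

If $M=\{i\}$, part (i) says that $i$ is a dictator over sure outcomes. At the other extreme we obtain a characterization.

\begin{corollary}\label{cor:regret}
Let $m,n\ge3$, assume Preference Diversity, and let every individual preference be regular and solvable. Some admissible planner respects everyone if and only if all individuals have regret preferences with a common prior.
\end{corollary}

For the ``if'' part, define
\begin{equation}\label{eq:planner}
f\succsim_0g\iff\sum_{s\in S}p(s)\sum_{i\in N}\phi_i\big(u_i(f(s)),u_i(g(s))\big)\ge0 .
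\end{equation}
This relation is admissible. It respects everyone because a fixed loss to one individual outweighs small enough gains to the others.

For transitive individuals, solvability can be dropped and the exceptional case $|M|=2$ disappears.

\begin{theorem}\label{thm:tran}
Let $m\ge3$ and assume Preference Diversity. Suppose that every individual preference is regular and transitive and that $\succsim_0$ is admissible. If $|M|\ge2$, the members of $M$ have SEU preferences with a common prior. If $M=N$, their utility functions $\psi_i$ can be scaled so that, for all $x,y\in X$,
\[
\sum_{i\in N}\psi_i(u_i(x))>\sum_{i\in N}\psi_i(u_i(y))\ \Longrightarrow\ x\succ_0y .
\]
\end{theorem}

Conversely, \eqref{eq:planner} respects all SEU individuals with a common prior. Note that the planner's ranking of sure outcomes turns out to be transitive, apart from the treatment of ties. The two theorems also give a dictatorship result. If individual preferences are regular, solvable and transitive, and no two of them are SEU with the same prior, then every admissible planner has a dictator over sure outcomes.

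\subsection{Gradual Ambiguity Perceptions}

For a variational Bewley individual, define
\[
K_{is}=\inf_{p:\,p(s)>1/2}\ \frac{c_i(p)}{2p(s)-1},\qquad K_i=\max_{s\in S}K_{is}.
\]
She accepts the bet that loses $t\ge0$ in state $s$ and wins $t$ elsewhere exactly when $t\le K_{is}$.

\begin{theorem}\label{thm:vb}
Let $m\ge3$ and assume Preference Diversity. Suppose that each individual $i$ has a variational Bewley preference with a unique most plausible prior $p_i$, and that $p_i(s)\notin\{0,1/2\}$ for all $s$.
\begin{enumerate}[(i)]
\item For every admissible $\succsim_0$, there is $k\in N$ such that $\tau_i\ge K_i$ whenever $p_i\ne p_k$.
\item For every $k\in N$, there is an admissible $\succsim_0$, complete on $\mathcal F$ and satisfying Standard Pareto, such that $\tau_i=0$ if $p_i=p_k$ and $\tau_i=K_i$ otherwise.
\end{enumerate}
\end{theorem}

Under these assumptions $K_i>0$. Indeed, some state has $p_i(s)<1/2$, and $c_i$ is bounded away from zero on the compact set $\{p\mid p(s)\ge1/2\}$. Moreover, $K_i$ is finite exactly when every state has probability above $1/2$ under some prior of finite cost.

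\begin{corollary}\label{cor:vb}
Under the assumptions of Theorem~\ref{thm:vb}, some admissible planner respects everyone if and only if all individuals with $K_i=+\infty$ have the same most plausible prior. Some admissible planner has $\tau_i=0$ for all $i$ if and only if all individuals have the same most plausible prior.
\end{corollary}

So Nakamura's condition is the right one for respect at arbitrarily small stakes, while the rest of the perception function determines what is possible at larger stakes. For instance, let $c_i$ be $\lambda_i>0$ times the relative entropy with respect to $p_i$. Then $I_i(v)=-\lambda_i\log\sum_sp_i(s)e^{-v_s/\lambda_i}$, which gives
\[
K_i=\lambda_i\log\frac{1-q_i}{q_i},\qquad q_i=\min_{s}p_i(s).
\]
All such individuals can be respected, whatever their disagreement. But a dissenter's threshold does not tend to zero as her disagreement vanishes.

\subsection{Proofs}

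We begin with a linear lemma that is used for all three theorems.

\begin{lemma}\label{lem:lin}
Let $Q\subseteq\R^k$ be a product of open intervals symmetric about $0$, and let $p_1,\dots,p_k$ be full-support priors. Assume that $Q=\R^k$ or that the priors are equal. Let $E\subseteq Q$ satisfy $E\cup(-E)=Q$, and suppose that no $d^1,\dots,d^m\in E$ have $\sum_sp_i(s)d^s_i>0$ for all $i$. Then there is a nonzero $\alpha\ge0$ such that $\alpha\cdot d\le0$ on $E$, and $p_i=p_j$ whenever $\alpha_i\alpha_j>0$.
\end{lemma}

\begin{proof}
We may replace $E$ by its closure in $Q$. Note that $0\in E$ and that $E$ contains no $d\gg0$. Let $\Lambda_s$ be the diagonal matrix with entries $p_i(s)$. Suppose that $d^s\in E$ for $s\ne t$ and that $d=\Lambda_t^{-1}\sum_{s\ne t}\Lambda_sd^s$ lies in $Q$. By hypothesis $-d+\varepsilon\one\notin E$, so $d-\varepsilon\one\in E$ for small $\varepsilon>0$. Hence $d\in E$.

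Given $d,d'\in E$, this rule puts $\Lambda_1^{-1}\Lambda_3d$ and $\Lambda_2^{-1}\Lambda_3d'$ in $E$, and then $d+d'$, provided that these three vectors lie in $Q$. Thus $d+d'\in E$ if $Q=\R^k$, and in any case if $d$ and $d'$ are near $0$.

If all priors equal $p$, label the states so that $p(1)\le p(2)$, and let $\lambda=p(1)/(p(2)+p(3))<1$. For $d\in E$, placing $d$ in state 1, $-\lambda d+\varepsilon\one$ in states 2 and 3, and $0$ elsewhere shows that $-\lambda d+\varepsilon\one\notin E$. Hence $\lambda E\subseteq E$.

In either case no finite sum of elements of $E$ is $\gg0$. (For equal priors, first multiply all terms by a high power of $\lambda$.) By rational approximation, the convex hull of $E$ misses the open positive orthant, and separation gives $\alpha$. Finally, if $Q=\R^k$, then $E$ is the whole half-space $\{d\mid\alpha\cdot d\le0\}$, and each $\Lambda_t^{-1}\Lambda_s$ maps it into itself. So $p_i(s)/p_i(t)$ is the same for all $i$ with $\alpha_i>0$.
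\end{proof}

Without transitivity, we have to work with pairs of utility levels. For the next lemma and the first two theorems, individual preferences are regular and $\succsim_0$ is admissible.

A \emph{change} is a pair $\gamma=(a,b)\in\R^2$, read as a move from the old level $b$ to the new level $a$. It is a \emph{gain} if $a>b$, a \emph{loss} if $a<b$, and \emph{void} if $a=b$. Raising $a$ or lowering $b$ \emph{improves} it. Its \emph{reverse} is $\bar\gamma=(b,a)$, and we put $o=(0,0)$.

An \emph{array} assigns a change to every individual (row) and state (column). Row $i$ is a pair $(a,b)\in\R^S\times\R^S$. It is \emph{accepted}, \emph{strictly accepted} or \emph{tied} if $a\succsim_i b$, $a\succ_i b$ or $a\sim_i b$, respectively. Reversal acts entry by entry. When we list only the first few states of a row or an array, all remaining entries are $o$.

Take the columns $(u_i(x),u_i(y))_{i\in N}$ with $y\succsim_0x$, together with all columns obtained by worsening their entries, and let $B$ be the closure of this set. Let $\bar B$ be the set of reverses of columns in $B$, and put $Y=B\cap\bar B$. The set $B$ is closed under worsening entries. By Sure Completeness and Preference Diversity, every column lies in $B\cup\bar B$, and every void column lies in $Y$. Since strict acceptance is open and monotone, \eqref{eq:nc} gives:
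\begin{equation}\label{eq:B}
\text{no array has all columns in $B$ and all rows strictly accepted.}
\end{equation}

A column $z$ is \emph{offsettable} if there is a column $z'$ such that all rows of $(z,z')$ are tied. Reversal preserves this property. Under solvability every column is offsettable. In general, every column $z$ close enough to a given void column is offsettable, because the row $(z_i,(t,0))$ is then strictly accepted at $t=1$ and not accepted at $t=-1$, and so is tied in between.

\begin{lemma}\label{lem:bal}
\begin{enumerate}[(a)]
\item If all rows of an array are accepted and all columns except possibly one, $z$, lie in $B$, then $z\in\bar B$. If all rows are tied and the other columns lie in $Y$, then $z\in Y$.
\item If $i\in M$, then $B$ contains no column made of a gain for $i$ and void changes for the others. If $i\notin M$, every column that is void outside $i$ lies in $Y$.
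\item Let $i\in M$ and let $z\in Y$ be offsettable. Strictly improving $z_i$ takes the column out of $B$, and strictly worsening $z_i$ takes it out of $\bar B$.
\item Suppose that all columns of an array lie in $Y$ and that one of them is offsettable. If $i\in M$ and all other rows are tied, then row $i$ is tied.
\item Let $j\in M$, let $z^0$ be a void column with $z^0_j=(b,b)$, and let $\eta>0$. For all $z_{-j}$ close enough to $z^0_{-j}$, there is $t$ with $|t-b|<\eta$ and $(z_{-j},(b,t))\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Raise every new level in $z$ by $\varepsilon$. All rows become strictly accepted, so by \eqref{eq:B} the modified column is outside $B$, and hence in $\bar B$. Let $\varepsilon\to0$. For the second statement, apply the first to the array and to its reverse.

(b) Let $i\in M$, and suppose that $z^*\in B$ consists of a gain $\gamma^*=(a^*,b^*)$ for $i$ and void changes for the others. Write $[\gamma]$ for $z^*$ with $\gamma^*$ replaced by $\gamma$. The set $\Gamma=\{\gamma\mid[\gamma]\in B\}$ is closed and nonempty. For any $\gamma$, the rows $(\gamma,\bar\gamma,(b^*,b^*))$ and $(\bar\gamma,\gamma,(b^*,b^*))$ are reverses of each other, so $i$ accepts one of them. Therefore
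\begin{equation}\label{eq:swap}
\text{$i$ strictly accepts }(\gamma,\bar\gamma,\gamma^*)\text{ or }(\bar\gamma,\gamma,\gamma^*).
\end{equation}
This persists when $\bar\gamma$ is replaced by $\bar\delta$ with $\delta$ near $\gamma$. If $\gamma\in\Gamma$, apply (a) to the columns $[\gamma]$ and $[\bar\delta]$, in the appropriate order, followed by $z^*$. We get $\delta\in\Gamma$. So $\Gamma$ is also open, and $\Gamma=\R^2$.

Since $i\in M$, some $w\in B$ gives a gain to every $j\ne i$. Take $\gamma=\bar w_i$ in \eqref{eq:swap}. The columns $[\gamma]$ and $w$, in the appropriate order, followed by $z^*$, contradict \eqref{eq:B}.

If $i\notin M$, Sure Completeness puts every column with losses for all $j\ne i$ in $B$. Taking limits and reverses proves the second statement.

(c) Let all rows of $(z,z')$ be tied, so that $z'\in Y$ by (a). Let $z^+$ be the improved column. Row $i$ of $(z^+,z')$ is strictly accepted, and it remains accepted if we give $i$ a small loss in state 3. If $z^+\in B$, then (a) puts the reverse of this third column in $B$, contrary to (b). The second statement follows by reversal.

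(d) If row $i$ is not tied, we may reverse the array if necessary and assume that it is strictly accepted. Worsen $i$'s entry in the offsettable column slightly. By (a) the new column lies in $\bar B$, contrary to (c).

(e) By (b), the column $(z^0_{-j},(b,t))$ is outside $B$ at $t=b-\eta$ and outside $\bar B$ at $t=b+\eta$. The same holds for nearby $z_{-j}$. The closed sets $B$ and $\bar B$ cover the segment between these two columns, so they meet in its interior.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}.]
By solvability and reversal, any row can be tied by resetting either the new or the old level in any one state. By regularity, the required level is unique and depends continuously on the rest of the row. Letters (a)--(e) refer to Lemma~\ref{lem:bal}.

\medskip\noindent\textit{Step 1: Removing the ignored individuals.}
Let $i\notin M$ and $z\in B$, and let $w$ differ from $z$ only in $i$'s entry. Choose $z'$ so that all rows of $(z,z')$ are tied. Then $\bar z'\in B$ by (a). All rows of $(\bar w,\bar z')$ other than row $i$ are tied. Tie row $i$ by resetting her entry in state 3. The third column lies in $Y$ by (b), so $w\in B$ by (a).

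Thus membership in $B$ does not depend on the entries of ignored individuals. Since $B$ contains no column of gains, $M\ne\emptyset$. If $M=\{i\}$, then (b) proves the theorem with $\phi_i(a,b)=a-b$. From now on let $1,2\in M$. We give ignored individuals the entry $o$ and omit them from the notation.

\medskip\noindent\textit{Step 2: Compensation across individuals.}
Fix $j\in M$. We claim that for every $z_{-j}$ there is a unique number $t=T_j(z_{-j})$ with $(z_{-j},(0,t))\in Y$. Uniqueness follows from (c). Let $\Gamma$ be the set of partial columns $z_{-j}$ for which such a $t$ exists. By (e), $\Gamma$ contains a neighborhood of $(o,\dots,o)$.

Suppose that the rows other than $j$ are tied and that all partial columns but one lie in $\Gamma$. Then the last one does too. Indeed, complete the others to columns in $Y$, choose $j$'s remaining entry $(0,t)$ so as to tie her row, and apply (a).

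For partial columns $z$ and $w$, let $z'$ tie the rows of $(z,z')$, and let $r(z,w)$ tie the rows of $(w,z',r(z,w))$, both with old levels $0$. The map $r$ is continuous and $r(z,z)=(o,\dots,o)$. So every partial column has a neighborhood $U$ with $r(U\times U)\subseteq\Gamma$. If $z\in U\cap\Gamma$, the previous paragraph gives first $z'\in\Gamma$ and then $w\in\Gamma$ for all $w\in U$. Hence $\Gamma$ and its complement are both open, which proves the claim.

By (c), the column $(z_{-j},(0,t))$ lies in $B$ if and only if $t\ge T_j(z_{-j})$, and in $\bar B$ if and only if $t\le T_j(z_{-j})$. Both sets are closed, so $T_j$ is continuous. By (c) again, $T_j$ strictly increases when any entry is strictly improved.

\medskip\noindent\textit{Step 3: A common scale.}
For distinct $i,j\in M$, let $T_{ij}(\gamma)$ be the value of $T_j$ when $i$ has the entry $\gamma$ and the others have $o$. Since $Y$ is closed under reversal, the maps $T_{ij}(\cdot,0)$ and $T_{ji}(\cdot,0)$ are mutually inverse increasing homeomorphisms of $\R$.

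By (d), a row $(\gamma^s)_s$ is tied for $i$ if and only if the row $((T_{ij}(\gamma^s),0))_s$ is tied for $j$. The same equivalence holds for acceptance, as we see by comparing the new level in $\gamma^1$ with the level that ties the row.

Define $\theta_i=T_{i1}$ for $i\ne1$, and $\theta_1(\gamma)=T_{21}(T_{12}(\gamma),0)$. Then $\theta_1(t,0)=t$. Put
\[
A=\{v\in\R^S\mid v\succsim_10\},\qquad Z=\{v\in\R^S\mid v\sim_10\}.
\]
For every $i\in M$, a row is accepted if and only if its vector of $\theta_i$-values lies in $A$, and tied if and only if that vector lies in $Z$.

If all rows of $(z,z')$ are tied, (a) shows that $z\in B\iff z'\in\bar B$ and $z\in\bar B\iff z'\in B$. Two columns with the same $\theta$-values are offset by the same $z'$. So membership in $B$, $\bar B$ and $Y$ depends only on $\theta$-values.

Now take $i\ne1$, and consider the column with $\bar\gamma$ for $i$, $\delta$ for individual 1, and $o$ for the others. Replacing $\delta$ by $(\theta_1(\delta),0)$ shows that it lies in $Y$ if and only if $\theta_i(\gamma)=\theta_1(\delta)$. By reversal,
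\[
\theta_i(\gamma)=\theta_1(\delta)\iff\theta_i(\bar\gamma)=\theta_1(\bar\delta).
\]
With $\sigma(t)=\theta_1(0,t)$, this gives $\theta_i(\bar\gamma)=\sigma(\theta_i(\gamma))$, first for $i\ne1$ and then, since $\theta_2$ is onto, for $i=1$. The map $\sigma$ is a continuous decreasing involution. Hence $t\mapsto t-\sigma(t)$ is an increasing homeomorphism of $\R$, and the functions $\phi_i=\theta_i-\sigma\circ\theta_i$ are regret functions.

From now on we express everything in $\phi$-values. We transform $A$ and $Z$ accordingly, which proves (ii), and we regard $B$ and $Y$ as subsets of $\R^M$. Reversal becomes a change of sign, and we have the following facts.
\begin{itemize}
\item $B\cup(-B)=\R^M$, $Y=-Y$, and $t(e_i-e_1)\in Y$ for all $t\in\R$ and $i\in M$.
\item $Z=-Z$ and $0\in Z$.
\item In each of $Y$ and $Z$, any one coordinate is an everywhere defined, continuous, strictly decreasing function of the others.
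\end{itemize}
If $|M|=2$, then (c) gives $d_1+d_2\le0$ on $B$. Together with Sure Completeness, this proves (i).

\medskip\noindent\textit{Step 4: A third individual forces additivity.}
Let $3\in M$. Define $a\oplus b$ by requiring that $(-(a\oplus b),a,b,0,\dots,0)\in Y$. This operation on $\R$ is continuous and strictly increasing in each argument. It has identity $0$, every equation $a\oplus t=0$ has a solution, and $(-a)\oplus(-b)=-(a\oplus b)$.

Let $v,w\in Z$. Give these rows to individuals 2 and 3, give the coordinatewise combination $-(v\oplus w)$ to individual 1, and give zeros to the rest. All columns lie in $Y$, so (d) yields $v\oplus w\in Z$.

Take any $a,b,a'\in\R$. Choose $v,v'\in Z$ that vanish outside states 1 and 2, and $w\in Z$ that vanishes outside states 1 and 3, with $v_1=a$, $w_1=b$ and $v_1'=a'$. The vectors $(v\oplus w)\oplus v'$ and $v\oplus(w\oplus v')$ lie in $Z$ and agree outside state 1. So they also agree in state 1, that is, $(a\oplus b)\oplus a'=a\oplus(b\oplus a')$. Thus $(\R,\oplus)$ is a group.

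For every continuous, strictly increasing group operation on $\R$, there is an increasing homeomorphism $h$ of $\R$ with $h(a\oplus b)=h(a)+h(b)$ \citep{aczel}. The map $t\mapsto h(-h^{-1}(t))$ is a continuous, additive, decreasing involution, so it equals $-t$. Hence $h$ is odd. We may therefore replace each $\phi_i$ by $h\circ\phi_i$ and keep all the facts listed in Step~3.

Now $Z$ is closed under addition, so it is the graph of a linear function that strictly decreases in each argument. It follows that $Z=\{v\mid p\cdot v=0\}$ and $A=\{v\mid p\cdot v\ge0\}$ for a full-support prior $p$. This proves (iii).

By Step~1, we can give gains to all ignored individuals without leaving $B$. So \eqref{eq:B} shows that Lemma~\ref{lem:lin} applies to $E=B\subseteq\R^M$. Since $\pm(e_i-e_1)\in B$, the resulting weights are equal. Thus $\sum_{i\in M}d_i\le0$ on $B$, which proves (i).
\end{proof}

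The next proof uses the additive representation theorem \citep{debreu,wakker} in the following form. Let $F$ be continuous and strictly increasing on $\R^k$, with $k\ge3$. Suppose that the ranking of two vectors with a common coordinate never depends on the value of that coordinate. Then $F$ represents the same order as a sum of continuous, strictly increasing functions of the single coordinates. For $k\ge2$, the terms of such a sum are unique up to additive constants and a common positive factor.

\begin{proof}[\bf Proof of Theorem~\ref{thm:tran}.]
We first record an elementary fact.
\begin{itemize}
\item[$(*)$] Let $F$ and $F'$ be continuous and strictly increasing on $\R^k$. If every $b$ has a neighborhood on which $F(a)=F(b)$ implies $F'(a)=F'(b)$, then $F$ and $F'$ represent the same order.
\end{itemize}
Indeed, a nonempty level set of $F$ meets each line parallel to $\one$ exactly once, at a point that depends continuously on the line. So the level set is connected, and $F'$ is constant on it. Both functions increase along $\one$, which gives $(*)$.

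Fix distinct $i,j\in M$, with continuous, strictly increasing representations $V_i$ and $V_j$. Say that $\gamma$ \emph{matches} $\delta$ if the column with $\gamma$ for $i$, $\bar\delta$ for $j$ and $o$ for the others lies in $Y$. Any two void changes match. By (e), for given levels $b$ and $b'$, every change $(a,b)$ with $a$ near $b$ matches a change $(a',b')$, where $a'\to b'$ as $a\to b$. The corresponding column is nearly void and hence offsettable, so $a'$ is unique by (c). By (d), if a row of $i$ and a row of $j$ match state by state, and one of the corresponding columns is offsettable, then one row is tied if and only if the other is.

\medskip\noindent\textit{Step 1: Separability.}
Fix a state $t$ and two levels $r,r'$. Let $F$ and $F'$ be the functions on $\R^{S\setminus\{t\}}$ obtained from $V_i$ by fixing coordinate $t$ at $r$ and at $r'$. Let $a$ be near $b$, with $F(a)=F(b)$. For $s\ne t$, match $(a_s,b_s)$ with a change $\delta^s$, and put $\delta^t=o$. Since $(r,r)$ matches $o$, the row $(\delta^s)_s$ is tied for $j$. Since $(r',r')$ also matches $o$, we get $F'(a)=F'(b)$. By $(*)$, $F$ and $F'$ represent the same order.

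We may therefore take $V_i(a)=\sum_sV_{is}(a_s)$ and, by symmetry, $V_j(a)=\sum_sV_{js}(a_s)$.

\medskip\noindent\textit{Step 2: The common prior.}
Fix $b,b'\in\R^S$. For a state $s$ and small $\xi$, let $a$ solve $V_{is}(a)-V_{is}(b_s)=\xi$. Let $(a,b_s)$ match $(a',b'_s)$, and put $h_s(\xi)=V_{js}(a')-V_{js}(b'_s)$. The function $h_s$ is continuous at $0$, $h_s(0)=0$, and $h_s(\xi)>0$ for $\xi>0$ by (b). Since matching preserves ties, for small $\xi_1,\dots,\xi_m$ we have
\[
\sum_s\xi_s=0\ \Longrightarrow\ \sum_sh_s(\xi_s)=0 .
\]
In particular, $h_s(\xi)=-h_t(-\xi)$ for $s\ne t$. As $m\ge3$, the functions $h_s$ coincide near $0$, are odd there, and satisfy Cauchy's equation there. So $h_s(\xi)=\kappa\xi$ near $0$, with the same $\kappa>0$ for all $s$.

The number $\kappa$ is determined by $(b_1,b_1')$ alone, and also by $(b_2,b_2')$ alone. Hence it is constant, and we rescale $V_j$ so that $\kappa=1$. Then, for every state $s$, all levels $b,b',a'$ and all $a$ near $b$,
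\[
V_{is}(a)-V_{js}(a')=V_{is}(b)-V_{js}(b')\iff(a,b)\text{ matches }(a',b').
\]
The right side does not involve $s$. By $(*)$, the functions $(a,a')\mapsto V_{is}(a)-V_{js}(-a')$ represent one order on $\R^2$. By uniqueness of additive representations, there are $\lambda_s>0$ such that $V_{is}=\lambda_sV_{i1}$ and $V_{js}=\lambda_sV_{j1}$, up to constants. So $i$ and $j$ are SEU maximizers with the prior $p$ proportional to $(\lambda_s)_s$. Keeping $i$ and $V_i$ fixed and varying $j$ gives the same prior for all of $M$.

\medskip\noindent\textit{Step 3: Utilitarianism.}
Let $M=N$. Apply Lemma~\ref{lem:lin} to $Q=\prod_i\big(\psi_i(\R)-\psi_i(\R)\big)$ and
\[
E=\big\{\big(\psi_i(u_i(x))-\psi_i(u_i(y))\big)_{i\in N}\ \big|\ y\succsim_0x\big\}.
\]
Its hypotheses hold by Sure Completeness and \eqref{eq:nc}. For each $i$, some vector in $E$ is positive in all coordinates other than $i$, so $\alpha_i>0$. Replacing $\psi_i$ by $\alpha_i\psi_i$ completes the proof.
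\end{proof}

For variational Bewley preferences we need the fact that small favorable bets are accepted:
\begin{equation}\label{eq:small}
\text{if $p\cdot v>0$ for all $p\in c_i^{-1}(0)$, then $I_i(tv)>0$ for all small $t>0$.}
\end{equation}
Indeed, $c_i$ is bounded away from zero on the compact set $\{p\mid p\cdot v\le0\}$. So for small $t$, the expression $tp\cdot v+c_i(p)$ is positive at every $p$, and its minimum is attained.

\begin{proof}[\bf Proof of Theorem~\ref{thm:vb}.]
Let $\succsim_0$ be admissible, and let $D\subseteq\R^N$ be the closure of
\[
\{d\mid d\le u(x)-u(y)\text{ for some }x,y\text{ with }y\succsim_0x\}.
\]
Then $D\cup(-D)=\R^N$, and by \eqref{eq:nc},
\begin{equation}\label{eq:D}
\text{no $N\times S$ matrix has all columns in $D$ and $I_i(\text{row }i)>0$ for all $i$.}
\end{equation}
Call $i$ \emph{pivotal} if $te_i\notin D$ for all $t>0$. Part (i) follows from Steps 1 and 2, by taking for $k$ a pivotal individual if there is one.

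\medskip\noindent\textit{Step 1: If $i$ is not pivotal, then $\tau_i\ge K_i$.}
The set $J=\{t\ge0\mid te_i\in D\}$ is a closed interval of positive length that contains $0$. Take $t\in J$ with $0<t<K_i$, and a state $s$ with $t<K_{is}$. Then $t(1-2p(s))+c_i(p)>0$ for every $p$. When $p(s)=1/2$, this holds because $p\ne p_i$. So $I_i$ is positive at the bet that loses $t$ in state $s$ and wins $t$ elsewhere. It remains positive when the loss is raised to some $t'>t$.

Let $d_i\ge-t'$ and $d_j>0$ for all $j\ne i$. Consider the matrix with column $d$ in state $s$ and column $te_i$ in every other state. Row $i$ has $I_i>0$, and every other row $j$ has $I_j>0$ because $p_j(s)>0$. By \eqref{eq:D}, $d\notin D$.

This has two consequences. First, $\tau_i\ge t'$. Second, $t'e_i-\varepsilon\sum_{j\ne i}e_j\in D$ for all $\varepsilon>0$, so $t'\in J$. By the second, $J$ has no largest element below $K_i$, and hence contains $[0,K_i)$. The first then gives $\tau_i\ge K_i$.

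\medskip\noindent\textit{Step 2: Pivotal individuals have the same most plausible prior.}
Let 1 and 2 be pivotal, and put $w=\sum_{j\ge3}e_j$. For each integer $\nu\ge1$, we have $e_1/\nu\notin D$ and $-e_2/\nu\notin-D$. So the segment between these points contains a point $a_\nu e_1-b_\nu e_2$ of $D\cap(-D)$, with $a_\nu,b_\nu\in(0,1/\nu)$. Since $D$ is closed, we can choose $\varepsilon_\nu\in(0,1/\nu)$ with $a_\nu e_1-\varepsilon_\nu w\notin D$.

Let $R_\nu$ be the diagonal matrix with entries $a_\nu,b_\nu,\varepsilon_\nu,\dots,\varepsilon_\nu$, and let $E_\nu=R_\nu^{-1}D$. Each $E_\nu$ contains $0$, $\pm(e_1-e_2)$ and $w-e_1$. By the Arzel\`a--Ascoli theorem, the distance functions to the sets $E_\nu$ converge pointwise along a subsequence. Let $E$ be the zero set of the limit. It contains the same four vectors, and $E\cup(-E)=\R^N$.

Suppose that a matrix has columns $d^s\in E$ and rows $v_i$ with $p_i\cdot v_i>0$ for all $i$. Choose $\eta>0$ with $p_i\cdot v_i>\eta$ for all $i$, and choose $d^{s,\nu}\in E_\nu$ converging to $d^s$ along the subsequence. For large $\nu$, row $i$ of the matrix with columns $R_\nu d^{s,\nu}\in D$ is at least $(R_\nu)_{ii}(v_i-\eta\one)$. By \eqref{eq:small}, this contradicts \eqref{eq:D}.

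So Lemma~\ref{lem:lin} applies to $E$. The resulting weights satisfy $\alpha_1=\alpha_2\ge\sum_{j\ge3}\alpha_j$. Hence $\alpha_1,\alpha_2>0$, and $p_1=p_2$.

\medskip\noindent\textit{Step 3: Attaining the bounds.}
Fix $k$ and put $p=p_k$. We construct continuous, odd, nondecreasing functions $\chi_i$ such that
\begin{equation}\label{eq:chi}
I_i(v)\ge0\ \Longrightarrow\ \sum_sp(s)\chi_i(v_s)\ge0 .
\end{equation}
If $p_i=p$, let $\chi_i(t)=t$. If $p_i\ne p$ and $K_i=+\infty$, let $\chi_i=0$. In both cases \eqref{eq:chi} is clear.

Now let $p_i\ne p$ and $K_i<+\infty$. For each $s$, let $q^s$ be a limit point of a minimizing sequence in the definition of $K_{is}$. Then $q^s(s)\ge1/2$, and lower semicontinuity gives $c_i(q^s)\le K_i(2q^s(s)-1)$. If $q^s(s)=1/2$, then $q^s=p_i$, which is excluded. So there is $\rho>1$ with $q^s(s)\ge\rho(1-q^s(s))$ for all $s$. Choose $r\ge1$ with $\rho^r\min_sp(s)\ge1$, and define
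\[
\chi_i(t)=\operatorname{sgn}(t)\,\max\{|t|-K_i,0\}^r .
\]
Suppose that $I_i(v)\ge0$. Let $-L=v_s$ be the smallest coordinate of $v$, and let $H$ be the largest. If $L\le K_i$, every term in \eqref{eq:chi} is nonnegative. Otherwise, with $q=q^s(s)$,
\[
0\le q^s\cdot v+c_i(q^s)\le-q(L-K_i)+(1-q)(H-K_i).
\]
Thus $q<1$ and $H-K_i\ge\rho(L-K_i)$. The sum in \eqref{eq:chi} is then at least $\min_tp(t)\,(H-K_i)^r-(L-K_i)^r\ge0$.

Define $\succsim_0$ by \eqref{eq:planner}, with $\chi_i(a-b)$ in place of $\phi_i(a,b)$. It is complete because each $\chi_i$ is odd, and it clearly satisfies Statewise Dominance. Standard Pareto follows from \eqref{eq:chi}. So does Weak Pareto, because $k$'s term is positive when $f\rhd_kg$.

A loss $L$ to individual $i$ with $\chi_i(L)>0$ outweighs small enough gains to the others. Hence $\tau_i=0$ if $p_i=p$, and $\tau_i\le K_i$ otherwise. If $p_i\ne p$, a loss of at most $K_i$ contributes nothing, whereas any gain to $k$ counts. So $\tau_i=K_i$.
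\end{proof}

\section{Discussion}

\subsection{What Transitivity Adds}

Corollary~\ref{cor:vb} shows that Nakamura's impossibility can fail for admissible planners. The next result identifies an assumption that restores it. Transitivity of the strict ranking of sure outcomes is enough, with no functional form, and the most plausible priors need not be unique.

\begin{proposition}\label{prop:tran}
Assume Preference Diversity, and let all individuals have variational Bewley preferences. If $\succsim_0$ is admissible and $\succ_0$ is transitive on $X$, then some prior is most plausible for every respected individual.
\end{proposition}

\begin{proof}
We may assume $M\ne\emptyset$. Let $G$ be the set of $d\in\R^N$ such that $x\succ_0y$ whenever $u(x)-u(y)=d$. It contains every $d\gg0$, and by transitivity and Preference Diversity it is closed under addition. The set
\[
C=\{d\mid d/\nu\in G\text{ for all integers }\nu\ge1\}
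\]
has both of these properties and is also closed under positive rational multiples. So its closure is a convex cone. Every interior point $d$ of this cone lies in $C$, since $d-d'\gg0$ for some $d'\in C$.

For each $i\in M$, some $d\notin G$ has $d_j>0$ for all $j\ne i$. Separating $d$ from the interior of the cone gives a nonzero $\alpha^i\ge0$ that is nonnegative on $C$ and has $\alpha^i\cdot d\le0$. Hence $\alpha^i_i>0$. Let $\alpha=\sum_{i\in M}\alpha^i$, and let $J\supseteq M$ be its support.

Suppose that the sets $P_i=c_i^{-1}(0)$, $i\in J$, have no common point. As in \citet{samet}, strictly separate $\prod_{i\in J}P_i$ from the diagonal of $\Delta(S)^J$. After adding constants, we obtain vectors $w_i\in\R^S$ with $p\cdot w_i>0$ for all $p\in P_i$ and $\sum_{i\in J}w_i\ll0$.

Consider the matrix with rows $w_i/\alpha_i$ for $i\in J$ and rows $\one$ for $i\notin J$. Each column $d^s$ has $\alpha\cdot d^s<0$, so $d^s/\nu_s\notin G$ for some integer $\nu_s$. As $G$ is closed under addition, $d^s/\nu\notin G$ for every common multiple $\nu$ of the $\nu_s$. By Sure Completeness, there are acts $f,g$ with $u(f(s))-u(g(s))=d^s/\nu$ and $g(s)\succsim_0f(s)$ for all $s$. For large $\nu$, \eqref{eq:small} gives $f\rhd_ig$ for all $i$, contrary to \eqref{eq:nc}.
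\end{proof}

By Remark~\ref{rem:source}, this contains Nakamura's conclusion that individuals with positive weight share a most plausible prior. He observed that his condition coincides with the no-betting condition of \citet{rss}. The proof explains the coincidence, since $(w_i)_{i\in J}$ is a bet that each party accepts at small stakes although it loses in total in every state.

When an individual has many most plausible priors, transitivity matters even at small stakes.

\begin{example}
Let $m=3$ and $n=2$. Individual 1 maximizes the expectation of $u_1$ under $p=(0.8,0.1,0.1)$. Individual 2 has $c_2=0$ on $P=\{q\mid q(s)\ge0.2\text{ for all }s\}$ and $c_2=+\infty$ elsewhere. Then $p\notin P$. Every state has probability $0.6$ under some prior in $P$, so in any bet that individual 2 accepts, the largest gain is at least $1.5$ times the largest loss. Since $1.5^7>10$, condition \eqref{eq:chi} holds with $\chi_1(t)=t$ and $\chi_2(t)=t^7$. The resulting planner is admissible, satisfies Standard Pareto, and has $\tau_1=\tau_2=0$.
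\end{example}

\subsection{Two States or Two Individuals}

With two states, Theorem~\ref{thm:tran} and Theorem~\ref{thm:vb}(i) fail. An intransitive planner can then respect any number of Bayesians with different priors.

\begin{example}
Let $m=2$, and let each $i$ maximize the expectation of $u_i$ under a prior with $1/2<p_i(1)<1$. Choose $r_i>0$ with $(p_i(1)/p_i(2))^{r_i}=2$, and put $\phi_i(a,b)=\operatorname{sgn}(a-b)|a-b|^{r_i}$. Then $a\succsim_ib$ if and only if $2\phi_i(a_1,b_1)+\phi_i(a_2,b_2)\ge0$. The planner \eqref{eq:planner} with $p=(2/3,1/3)$ is admissible and has $\tau_i=0$ for all $i$.
\end{example}

Similarly, part (iii) of Theorem~\ref{thm:main} needs a third respected individual.

\begin{example}
Let $m=3$ and $n=2$, and let $\Psi(v)=v_1+v_2+v_3+\operatorname{median}(v)$. For both individuals, let $a\succsim_ib$ if and only if $\Psi(a-b)\ge0$. This preference is regular and solvable. Let $f\succsim_0g$ if and only if $\sum_i\Psi(u_i\circ f-u_i\circ g)\ge0$. On sure outcomes this planner maximizes $u_1+u_2$. Since $\Psi$ is odd and increasing, the planner is admissible, and it respects both individuals.

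Suppose that the individuals had a regret preference, and write $\chi(t)=\phi(t,0)$. Every permutation of $(t,-t,0)$ is tied with $0$, so the prior is uniform and $\chi$ is odd. For $0\le a\le b$, the vector $(a,b,-2a-b)$ is tied with $0$, so $\chi(2a+b)=\chi(a)+\chi(b)$. This gives $\chi(3)=2\chi(1)$, $\chi(5)=3\chi(1)$ and $\chi(7)=4\chi(1)=\chi(9)$, a contradiction.
\end{example}

\section{Concluding Remarks}

For the complete individual preferences studied here, with diverse tastes and at least three states, the need for a common prior does not come from the planner's transitivity, continuity or independence. It comes from ranking all sure outcomes while requiring every unanimous improvement to be a social improvement in some state. Gradual ambiguity perceptions leave room for an intransitive planner, and under the assumptions of Theorem~\ref{thm:vb}, the thresholds $K_i$ measure that room exactly.

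Our conclusions about the planner concern sure outcomes only, since the axioms leave the ranking of many pairs of uncertain acts free. We have not determined the attainable thresholds when individuals have several most plausible priors. Nor have we addressed Nakamura's question of how to weaken the Pareto principle while keeping a variational Bewley planner. Theorem~\ref{thm:vb} takes the opposite route: it keeps the principle and changes the planner.

\end{document}
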